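\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\ebias}{\epsilon_{\mathrm{bias}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Global Convergence for the Primal-Dual Natural Actor-Critic Algorithm in Average Reward Constrained MDPs}
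\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Ganesh, Mondal, Bai and Aggarwal analyzed a Primal-Dual Natural Actor-Critic algorithm for average reward Constrained Markov Decision Processes (CMDPs) with general policy parametrization. Up to approximation errors, its optimality gap and constraint violation are $\tO(1/\sqrt{T})$ when the mixing time is known, and $\tO(1/T^{0.5-\epsilon})$ for large $T$ when it is not. We give a short, self-contained proof of both results, for the same algorithm under the same assumptions. The main step is to compare each inner loop with the solution of the linear system that it is actually given, even when that system is random. One elementary lemma then covers both the critic and the actor, and no rate of mean-square convergence is needed. The proof also shows that the inner loop length can be linear in the mixing time instead of quadratic.
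\end{abstract}

\section{Introduction}

In average reward Reinforcement Learning (RL), a learner follows one unending trajectory in an unknown environment and is judged by its long-run reward per step. A Constrained Markov Decision Process (CMDP) adds a second signal whose long-run average must stay above a threshold. An algorithm for a CMDP therefore has two errors to control after $T$ steps: its optimality gap and its constraint violation.

For large state spaces, one searches within a family of policies indexed by a parameter $\theta\in\R^d$. In this setting, Bai et al.~\cite{bai2024} bounded both errors by $\tO(1/T^{1/5})$, up to approximation error. Xu et al.~\cite{xu2025} improved the rate to $\tO(1/\sqrt T)$ with the Primal-Dual Natural Actor-Critic (PDNAC) algorithm. Each of its $K$ epochs runs two inner loops of length $H$ on Multi-Level Monte Carlo (MLMC) estimates. The first loop fits a linear critic, and the second uses that critic to estimate the natural policy gradient (NPG).

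The proof in \cite{xu2025} passes through sixteen supporting results, five of them quoted from other papers. Later extensions \cite{satheesh2026,naskar2026} keep its architecture. We prove the same theorem from four short statements, all proved here. Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.13\textwidth}p{0.42\textwidth}p{0.35\textwidth}}
\toprule
Step & Xu et al.~\cite{xu2025} & This paper\\
\midrule
Sampling & MLMC lemma, a quoted Markov chain bound, and nine bounds on matrix and vector estimates (B.2, B.3, D.2, E.1) & Two bounds on a single vector (Lemma~\ref{lem:mlmc})\\[3pt]
Inner loop & Mean-square and bias rates for a recursion with five noise parameters (B.1) & An invariant ball and a geometric series (Lemma~\ref{lem:loop})\\[3pt]
Critic to actor & Critic bias and mean-square error carried through the actor recursion; value and gradient bounds (D.1, 4.7, 4.8, G.1, G.2) & The expectation of an affine map (Theorem~\ref{thm:epoch})\\[3pt]
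Outer loop & A primal bound and two dual arguments (4.6, C.1, Appendix F) & One potential function (Lemma~\ref{lem:outer})\\[3pt]
Violation & Strong duality, a multiplier bound and a perturbation function (G.3--G.6) & One convex combination (Appendix~\ref{app:viol})\\
\midrule
Required $H$ & $\tilde\Theta(\tmix^2)$ & $\tilde\Theta(\tmix)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \cite{xu2025}, and $\tmix$ is the mixing time.}
\label{tab}
\end{table}

\paragraph{Challenges and contributions:} The inner loops are so short that the critic's random error is far larger than $1/\sqrt T$. Only its mean is that accurate. In \cite{xu2025}, the actor iterates are compared with the true NPG direction. The critic's error then acts as noise in every actor step, with a large conditional bias and a small unconditional one. Both biases, and the variance, must be tracked through the recursion.

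We instead compare the actor iterates with the \emph{random} direction defined by the critic that was actually computed. Relative to this target, the critic contributes no error at all, and the actor loop is the same problem as the critic loop. For that problem we prove only that the iterates stay in a fixed ball in $L^2$ and that their mean error is small. The critic's error enters once, after the loop has ended: the random target is affine in the critic, so its mean is the target of the mean critic.

The rest is a telescoping sum and a direct use of the Slater condition. We need neither smoothness of the objective, nor bounds on its gradient, nor strong duality. The algorithm and its rates in $T$ are due to \cite{xu2025}. Several of our individual steps adapt known techniques, which are credited in Appendix~\ref{app:related}.

\section{Formulation}

A CMDP $(\mathcal S,\mathcal A,r,c,P,\rho)$ has a finite or countable state space $\mathcal S$, a finite action space $\mathcal A$, a reward $r(s,a)\in[0,1]$, a constraint signal $c(s,a)\in[-1,1]$, a transition kernel $P$ and an initial distribution $\rho$. Policies are stationary and may be randomized. The letter $g$ stands for either $r$ or $c$, and $J_g^\pi$ is the long-run average of $g$ under $\pi$. Let $\pi^*$ solve
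\begin{equation}\label{eq:problem}
\max_\pi J_r^\pi\quad\text{subject to}\quad J_c^\pi\ge 0 .
\end{equation}
The learner uses policies $\pi_\theta$, $\theta\in\Theta$, and we write $J_g(\theta)=J_g^{\pi_\theta}$. Since PDNAC does not project $\theta$, we take $\Theta=\R^d$. Any convex set containing the iterates would do as well.

\begin{assumption}[Slater condition]\label{as:slater}
$J_c(\bar\theta)\ge\delta$ for some $\bar\theta\in\Theta$ and $\delta\in(0,1)$.
\end{assumption}

\begin{assumption}[Ergodicity]\label{as:erg}
For every policy $\pi$, the state kernel $P^\pi$ is irreducible and aperiodic, with stationary distribution $d^\pi$.
\end{assumption}

Thus $J_g^\pi=\E_{\nu^\pi}[g]$, where $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. We write $z=(s,a,s')$ for a transition. The symbol $\E_\theta$ averages over $z$ alone, with $(s,a)\sim\nu^{\pi_\theta}$ and $s'\sim P(\cdot|s,a)$. Norms are Euclidean or operator norms, and $\log$ is the natural logarithm.

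\begin{definition}
The mixing time $\tmix$ is the least integer $t\ge1$ such that $\norm{(P^{\pi_\theta})^t(s,\cdot)-d^{\pi_\theta}}_{\mathrm{TV}}\le1/4$ for all $s$ and $\theta$. As in \cite{xu2025}, it is taken to be finite.
\end{definition}

Any two rows of $(P^{\pi_\theta})^{\tmix}$ are within $1/2$ in total variation, so this kernel contracts total variation distances by a factor $1/2$. The law of $s_t$ is therefore within $2^{-\lfloor t/\tmix\rfloor}$ of $d^{\pi_\theta}$ (see \cite[Sections 4.4--4.5]{levin}). Hence, for a vector-valued $f$ with $\sup_z\norm{f(z)}\le B$ and a $\pi_\theta$-trajectory $z_0,z_1,\dots$ started at any state,
\begin{equation}\label{eq:mix}
\sum_{t\ge0}\norm{\E f(z_t)-\E_\theta f}\le 2B\sum_{t\ge0}2^{-\lfloor t/\tmix\rfloor}=4\tmix B .
\end{equation}
In particular, the value function $V_g^{\theta}(s)=\sum_{t\ge0}\E[g(s_t,a_t)-J_g(\theta)\mid s_0=s]$ is well defined and bounded. The advantage function is
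\begin{equation}\label{eq:adv}
A_g^{\theta}(s,a)=g(s,a)-J_g(\theta)+\E_{s'\sim P(\cdot|s,a)}[V_g^{\theta}(s')]-V_g^{\theta}(s).
\end{equation}
With the score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, the Fisher matrix and the NPG directions are
\begin{equation}\label{eq:npg}
F(\theta)=\E_\theta[\psi_\theta\psi_\theta^\top],\qquad \omega^*_{g,\theta}=F(\theta)^{-1}\E_\theta[A_g^\theta\psi_\theta].
\end{equation}
The policy gradient theorem identifies $\E_\theta[A_g^\theta\psi_\theta]$ with $\nabla J_g(\theta)$, but our proof uses only \eqref{eq:npg}.

\section{Algorithm}

Algorithm~\ref{alg} is PDNAC \cite[Algorithm 1]{xu2025} in compact notation.

\begin{algorithm}[h]
\caption{Primal-Dual Natural Actor-Critic \cite{xu2025}}\label{alg}
\begin{algorithmic}[1]
\State Start from $\theta_0$, $\lambda_0=0$ and a state drawn from $\rho$.
\For{$k=0,\dots,K-1$}
\State Sample $H$ blocks under $\pi_{\theta_k}$ and compute $\xi_r^k,\xi_c^k$ by \eqref{eq:critic}.
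\State Sample $H$ further blocks under $\pi_{\theta_k}$ and compute $\omega_r^k,\omega_c^k$ by \eqref{eq:actor}.
\State Compute $(\theta_{k+1},\lambda_{k+1})$ by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Estimation Procedure}

To sample a \emph{block}, draw an independent integer $Q$ with $\Pr(Q=j)=2^{-j}$ for $j\ge1$. Continue the trajectory from the current state for $2^Q$ steps if $2^Q\le T_{\max}$, and for one step otherwise. If $z_0,z_1,\dots$ are the transitions in the block, the MLMC estimate of a function $f$ is
\begin{equation}\label{eq:mlmc}
\hat f=f^0+\mathbf 1\{2^Q\le T_{\max}\}\,2^Q(f^Q-f^{Q-1}),\qquad f^j=2^{-j}\sum_{t<2^j}f(z_t).
\end{equation}
Each inner step $h=0,\dots,H-1$ uses a new block, shared by $g=r$ and $g=c$.

\subsubsection{Critic Estimation}

Fix features $\phi_g:\mathcal S\to\R^m$ with $\norm{\phi_g(s)}\le1$ and a constant $c_\gamma$. A critic is a pair $\xi=(\eta,\zeta)$, where $\eta$ estimates $J_g$ and $\zeta^\top\phi_g$ estimates $V_g$. Put
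\[
\mathbf A_g(z)=\begin{pmatrix}c_\gamma&0\\ \phi_g(s)&\phi_g(s)(\phi_g(s)-\phi_g(s'))^\top\end{pmatrix},\qquad
\mathbf b_g(z)=g(s,a)\begin{pmatrix}c_\gamma\\ \phi_g(s)\end{pmatrix}.
\]
The output $\xi_g^k=(\eta_g^k,\zeta_g^k)$ is the iterate $x_H$ of
\begin{equation}\label{eq:critic}
x_0=0,\qquad x_{h+1}=x_h-\gamma_\xi\hat u_h,\qquad u_h(z)=\mathbf A_g(z)x_h-\mathbf b_g(z).
\end{equation}

\subsubsection{Natural Policy Gradient (NPG) Estimator}

Let $\Delta_g(\xi;z)=g(s,a)-\eta+\zeta^\top(\phi_g(s')-\phi_g(s))$ be the temporal difference of $\xi$, and abbreviate $\psi=\psi_{\theta_k}(s,a)$. The output $\omega_g^k$ is the iterate $x_H$ of
\begin{equation}\label{eq:actor}
x_0=0,\qquad x_{h+1}=x_h-\gamma_\omega\hat u_h,\qquad u_h(z)=\psi\psi^\top x_h-\Delta_g(\xi_g^k;z)\,\psi .
\end{equation}

\subsection{Primal and Dual Updates}

With step sizes $\alpha,\beta>0$ and with $\mathcal P$ denoting projection, the epoch ends with
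\begin{equation}\label{eq:update}
\omega_k=\omega_r^k+\lambda_k\omega_c^k,\qquad \theta_{k+1}=\theta_k+\alpha\omega_k,\qquad \lambda_{k+1}=\mathcal P_{[0,2/\delta]}[\lambda_k-\beta\eta_c^k].
\end{equation}

\section{Global Convergence Analysis}

The remaining assumptions are Assumptions 4.1--4.5 of \cite{xu2025}.

\begin{assumption}\label{as:td}
For some $\lambda_\phi>0$ and all $\theta,g,\zeta$, we have $\zeta^\top\E_\theta[\phi_g(s)(\phi_g(s)-\phi_g(s'))^\top]\zeta\ge\lambda_\phi\norm\zeta^2$.
\end{assumption}

We take $c_\gamma\ge(\lambda_\phi+\lambda_\phi^{-1})/2$, which is implied by the choice $c_\gamma\ge\lambda_\phi+(\lambda_\phi^{-2}-1)^{1/2}$ in \cite{xu2025}. Since $|\eta|\norm\zeta\le\eta^2/(2\lambda_\phi)+\lambda_\phi\norm\zeta^2/2$, every $\xi=(\eta,\zeta)$ satisfies
\begin{equation}\label{eq:coercive}
\xi^\top\E_\theta[\mathbf A_g]\,\xi\ge c_\gamma\eta^2-|\eta|\norm\zeta+\lambda_\phi\norm\zeta^2\ge\tfrac12\lambda_\phi\norm\xi^2 .
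\end{equation}
So $\E_\theta[\mathbf A_g]\xi=\E_\theta[\mathbf b_g]$ has a unique solution $\xi_g^*(\theta)$. By the first row of this system, the solution has the form $\xi_g^*(\theta)=(J_g(\theta),\zeta_g^*(\theta))$.

\begin{assumption}\label{as:app}
For all $\theta$ and $g$, we have $\E_{s\sim d^{\pi_\theta}}[(\zeta_g^*(\theta)^\top\phi_g(s)-V_g^\theta(s))^2]\le\eapp$.
\end{assumption}

\begin{assumption}\label{as:bias}
For all $\theta$ and $\lambda\in[0,2/\delta]$, we have
$\E_{\nu^{\pi^*}}[(\ip{\psi_\theta}{\omega^*_{r,\theta}+\lambda\omega^*_{c,\theta}}-A_r^\theta-\lambda A_c^\theta)^2]\le\ebias$.
\end{assumption}

\begin{assumption}\label{as:score}
For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ has norm at most $G_1$ and is $G_2$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:fisher}
For some $\mu>0$ and all $\theta$, we have $F(\theta)\succeq\mu I$.
\end{assumption}

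For a horizon $T\ge2$, we set the parameters as in \cite{xu2025}:
\begin{equation}\label{eq:param}
T_{\max}=T,\qquad K=\lfloor T/H\rfloor,\qquad \gamma_\xi=\frac{2\log T}{\lambda_\phi H},\qquad \gamma_\omega=\frac{2\log T}{\mu H}.
\end{equation}
The expected number of transitions is then at most $2T(1+\log_2T)$. Our only condition on $H$ is
\begin{equation}\label{eq:H}
576\,\kappa^2\tmix\log^2T\le H\le T,\qquad\text{where }\kappa=\max\Big\{\frac{2(c_\gamma+3)}{\lambda_\phi},\frac{2G_1^2}{\mu}\Big\}\ge1 .
\end{equation}
The quantities to be bounded are
\[
\Gap=\frac1K\sum_{k=0}^{K-1}\E[J_r^{\pi^*}-J_r(\theta_k)],\qquad \Viol=\frac1K\sum_{k=0}^{K-1}\E[-J_c(\theta_k)].
\]
Put $\Lambda=1+2/\delta$ and $D(\theta)=\E_{s\sim d^{\pi^*}}[KL(\pi^*(\cdot|s)\,\Vert\,\pi_\theta(\cdot|s))]$. As in \cite{xu2025}, $D(\theta_0)$ is a finite constant. Let $\E_k$ be the expectation given the history before epoch $k$. All the assumptions above are in force from now on.

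The first result says that the outer loop needs only bounded second moments and accurate means.

\begin{lemma}\label{lem:outer}
Suppose that, for some constant $C$ and all $k$ and $g$,
\begin{equation}\label{eq:est}
\begin{aligned}
\E_k[(\eta_g^k)^2]&\le C^2, &\qquad |\E_k\eta_g^k-J_g(\theta_k)|&\le \frac{C}{\sqrt K},\\
\E_k\norm{\omega_g^k}^2&\le C^2, & \norm{\E_k\omega_g^k-\omega^*_{g,\theta_k}}&\le \frac{C}{\sqrt K}+\frac{G_1}{\mu}\sqrt{\eapp}.
\end{aligned}
\end{equation}
Then $\Gap+\ell\,\Viol\le\mathcal E$ for every $\ell\in[0,2/\delta]$, where
\begin{equation}\label{eq:E}
\mathcal E=\underbrace{\sqrt{\ebias}+\frac{\Lambda G_1^2}{\mu}\sqrt{\eapp}+\frac{\Lambda(G_1+1)C}{\sqrt K}+\frac{(\alpha G_2\Lambda^2+\beta)C^2}{2}}_{\mathcal E_0}+\frac{D(\theta_0)}{\alpha K}+\frac{\Lambda^2}{2\beta K}.
\end{equation}
\end{lemma}

The second result says that the inner loops deliver these bounds, with a constant that does not involve $\tmix$.

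\begin{theorem}\label{thm:epoch}
Under \eqref{eq:param} and \eqref{eq:H}, the bounds \eqref{eq:est} hold with $C=2R_\xi+3R_\omega$, where $R_\xi=2(c_\gamma+1)/\lambda_\phi$ and $R_\omega=2G_1(1+6R_\xi)/\mu$.
\end{theorem}

We can now state the main theorem. The symbol $\lesssim$ hides a factor that depends only on $G_1,G_2,\mu,\lambda_\phi,c_\gamma,\delta$ and $D(\theta_0)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:param} and \eqref{eq:H}, Algorithm~\ref{alg} satisfies $\Gap\le\mathcal E$ and $\Viol\le\delta\mathcal E$, with $C$ as in Theorem~\ref{thm:epoch}. For $\alpha=\beta=T^{-1/2}$ this gives
\begin{equation}\label{eq:main}
\max\{\Gap,\Viol\}\lesssim\sqrt{\ebias}+\sqrt{\eapp}+\frac{H}{\sqrt T}.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $\tmix$ is known, take any $H=\tilde\Theta(\tmix^2)$ that satisfies \eqref{eq:H}, such as $H=\lceil(24\kappa\tmix\log T)^2\rceil\le T$. The last term of \eqref{eq:main} is then $\tO(\tmix^2/\sqrt T)$.
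\item[(b)] If $\tmix$ is unknown, take $H=\lceil T^\epsilon\rceil$ with $\epsilon\in(0,1)$. Whenever $T^\epsilon\ge576\kappa^2\tmix\log^2T$, the bound \eqref{eq:main} holds and its last term is at most $2/T^{0.5-\epsilon}$.
\end{itemize}
\end{theorem}

Parts (a) and (b) give Theorems 4.9 and 4.10 of \cite{xu2025}. The factor $\tmix^2$ in (a) is suppressed in their statement and appears in their proof. Their step size restrictions amount to requiring $H$ of order at least $(\kappa^2\tmix+G_1^2\tmix^2/\mu^2)\log^2T$, which their theorems record as $\tilde\Theta(\tmix^2)$. Condition \eqref{eq:H} keeps only the first of these two terms, with a larger numerical constant that we have not optimized. The horizon requirement in (b) is accordingly of order $\tmix^{1/\epsilon}$ instead of $\tmix^{2/\epsilon}$, up to logarithms.

The same bound \eqref{eq:E}, with the smallest admissible $H$ and $\alpha=\beta=K^{-1/2}$, gives the rate $\tO(\sqrt{\tmix/T})$ up to the approximation errors. We do not claim that this dependence on $\tmix$ is optimal, since in a given model $\lambda_\phi$ and $\mu$ may themselves depend on how fast the chain mixes.

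\section{Conclusion}

The convergence of PDNAC follows from one property of its inner loops: each returns a vector that is bounded in $L^2$ and nearly unbiased for the solution of its own linear system. This property passes from the critic to the actor because the actor's system depends affinely on the critic. That step uses the linearity of the critic, so the argument does not by itself cover the neural critics of \cite{naskar2026}.

\appendix

\section{Related Works}\label{app:related}

Average reward CMDPs have been studied in tabular models \cite{chen2022,wei2022}, in linear models \cite{ghosh2023}, and under general parametrization \cite{bai2024,xu2025}. The analysis in \cite{xu2025} builds on the unconstrained analysis of Ganesh et al.~\cite{ganesh2025}. From these two papers we take the view of both inner loops as linear recursions, and the insight that the leading error involves the bias of the critic. Satheesh and Aggarwal \cite{satheesh2026} extend the method to unichain models. Naskar and Aggarwal \cite{naskar2026} treat neural critics with a second MLMC layer, using $\alpha=\beta=K^{-1/2}$ and parameters that do not involve $\tmix$. They also remark that a critic mean-square error of order $\tO(1)$ is tolerable. Both extensions keep separate critic and NPG analyses, and we do not reprove their results.

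Our tools have the following origins. The estimator \eqref{eq:mlmc} comes from \cite{blanchet,dorfman} and was brought to actor-critic methods in \cite{suttle}. Lemma~\ref{lem:mlmc} is a version of its known bounds, proved by the usual covariance expansion (compare \cite{beznosikov}). Mitra \cite{mitra} simplified the analysis of TD learning by first proving boundedness in mean square by induction, and Lemma~\ref{lem:loop} begins with the same device. The KL potential and its use with the performance difference identity follow \cite{agarwal2021} and, in the primal-dual setting, \cite{ding2020}. Convexity of the set of occupancy measures is classical \cite{altman}, and mixing with a Slater policy is used, for example, in \cite{bai2023}. Our contribution is to center the actor loop at its random solution, and to show that these elementary tools then suffice for the whole theorem.

\section{Preliminary Results for Global Convergence Analysis}

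Blocks have at most $T$ transitions, so all iterates are bounded random variables and all expectations below are finite.

\begin{lemma}\label{lem:mlmc}
Let $T_{\max}=T\ge2$ and $\sup_z\norm{f(z)}\le B$. For a block sampled under $\pi_\theta$ from any state,
\[
\norm{\E\hat f-\E_\theta f}\le 8\tmix B/T,\qquad \E\norm{\hat f}^2\le64\,\tmix B^2\log T .
\]
\end{lemma}

\begin{proof}
View the block as the beginning of an infinite trajectory independent of $Q$, and let $N=\lfloor\log_2T\rfloor$. Averaging \eqref{eq:mlmc} over $Q$ gives a telescoping sum, so $\E\hat f=\E f^N$. The first bound now follows from \eqref{eq:mix} and $2^N>T/2$.

Put $Y_t=f(z_t)-\E_\theta f$, so that $\norm{Y_t}\le2B$. The vector $2^j(f^j-f^{j-1})$ is the sum of $f$ over the second half of the first $2^j$ transitions, minus its sum over the first half. It therefore equals $\sum_{t<2^j}\pm Y_t$ with deterministic signs. Expand the square, and apply \eqref{eq:mix} to the trajectory that starts after $z_t$:
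\[
\E\Big\lVert\sum_{t<2^j}\pm Y_t\Big\rVert^2
\le\sum_{t<2^j}\E\Big[\norm{Y_t}^2+2\norm{Y_t}\sum_{i>t}\norm{\E[Y_i\mid z_0,\dots,z_t]}\Big]
\le2^j\cdot20\tmix B^2 .
\]
Level $j$ has probability $2^{-j}$. Hence $\E\norm{\hat f}^2\le2B^2+40N\tmix B^2\le64\tmix B^2\log T$.
\end{proof}

In the next lemma and in Appendix~\ref{app:epoch}, we fix an epoch $k$ and condition on the history before it. We write $\theta=\theta_k$ and $\Lnorm X=(\E_k\norm X^2)^{1/2}$. Note that the vector $q$, and hence the target $x^*$, may be random.

\begin{lemma}\label{lem:loop}
Assume \eqref{eq:param} and \eqref{eq:H}, and let $\gamma=(\log T)/H$. On $H$ consecutive blocks of the epoch, run
\[
x_0=0,\qquad x_{h+1}=x_h-\gamma\hat u_h,\qquad u_h(z)=M(z)x_h-q(z).
\]
Suppose that:
\begin{itemize}
\item[(i)] the function $M$ is determined by $\theta$, $\sup_z\norm{M(z)}\le\kappa$, and $\bar M=\E_\theta M$ satisfies $\ip{x}{\bar Mx}\ge\norm x^2$ for all $x$;
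\item[(ii)] the function $q$ is determined by the history before the first of these blocks, and $\E_k\sup_z\norm{q(z)}^2\le R^2$.
\end{itemize}
Then, with $x^*=\bar M^{-1}\E_\theta q$,
\[
\Lnorm{x_H}\le2R,\qquad \norm{\E_k[x_H-x^*]}\le2R/\sqrt K .
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:H} implies $\gamma\le\gamma\kappa^2\le1/2$ and $48\kappa\tmix\le H\le T/K$. Put $y_h=x_h-x^*$, so that $\E_\theta u_h=\bar My_h$. Write the mean of $\hat u_h$, given the history before its block, as $\bar My_h+e_h$.

\emph{The iterates stay in a ball.} We show by induction that $\Lnorm{y_h}\le R$. By (i), $\norm{x^*}^2\le\ip{x^*}{\E_\theta q}$, so $\Lnorm{y_0}=\Lnorm{x^*}\le R$. Suppose that $\Lnorm{y_h}\le R$. Then $\Lnorm{x_h}\le2R$, so $\sup_z\norm{u_h(z)}$ has $L^2$ norm at most $3\kappa R$. The function $u_h$ is fixed before its block is sampled, so Lemma~\ref{lem:mlmc} applies conditionally and gives
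\begin{equation}\label{eq:noise}
\Lnorm{e_h}\le\frac{24\kappa\tmix R}{T}\le\frac{R}{2K},\qquad
\gamma\,\E_k\norm{\hat u_h}^2\le\frac{576\kappa^2\tmix\log^2T}{H}R^2\le R^2 .
\end{equation}
Therefore
\[
\E_k\norm{y_{h+1}}^2=\E_k\norm{y_h}^2-2\gamma\,\E_k\ip{y_h}{\bar My_h+e_h}+\gamma^2\E_k\norm{\hat u_h}^2
\le(1-2\gamma)R^2+\gamma R^2+\gamma R^2=R^2 .
\]
This completes the induction. It proves $\Lnorm{x_H}\le2R$, and also \eqref{eq:noise} for every $h<H$.

\emph{The mean contracts.} We have $\E_ky_{h+1}=(I-\gamma\bar M)\E_ky_h-\gamma\E_ke_h$. By (i), $\norm{I-\gamma\bar M}^2\le1-2\gamma+\gamma^2\kappa^2\le(1-\gamma/2)^2$. Summing the geometric series gives
\[
\norm{\E_ky_H}\le e^{-\gamma H/2}R+2\max_{h<H}\norm{\E_ke_h}\le\frac R{\sqrt T}+\frac RK\le\frac{2R}{\sqrt K}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:outer}}

Fix $\ell\in[0,2/\delta]$ and define
\[
\Phi_k=\frac{D(\theta_k)}{\alpha}+\frac{(\lambda_k-\ell)^2}{2\beta}\ge0,\qquad p_k=\E_{\nu^{\pi^*}}[\psi_{\theta_k}],\qquad \omega_k^*=\omega^*_{r,\theta_k}+\lambda_k\omega^*_{c,\theta_k}.
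\]
We have $D(\theta_k)-D(\theta_{k+1})=\E_{\nu^{\pi^*}}[\log\pi_{\theta_{k+1}}-\log\pi_{\theta_k}]$, and $\log\pi_\theta$ is $G_2$-smooth by Assumption~\ref{as:score}. The projection in \eqref{eq:update} does not increase the distance to $\ell$. Hence
\begin{equation}\label{eq:drift}
\Phi_k-\Phi_{k+1}\ge\ip{p_k}{\omega_k}+(\lambda_k-\ell)\eta_c^k-\frac{\alpha G_2}{2}\norm{\omega_k}^2-\frac\beta2(\eta_c^k)^2 .
\end{equation}
When $(s,a)\sim\nu^{\pi^*}$, the states $s$ and $s'$ have the same law, so \eqref{eq:adv} gives $\E_{\nu^{\pi^*}}[A_g^{\theta}]=J_g^{\pi^*}-J_g(\theta)$. By Assumption~\ref{as:bias}, the Cauchy--Schwarz inequality and $\lambda_kJ_c^{\pi^*}\ge0$,
\begin{equation}\label{eq:pd}
\ip{p_k}{\omega_k^*}\ge J_r^{\pi^*}-J_r(\theta_k)-\lambda_kJ_c(\theta_k)-\sqrt{\ebias}.
\end{equation}
Since $\norm{p_k}\le G_1$, $1+\lambda_k\le\Lambda$ and $|\lambda_k-\ell|\le\Lambda$, the bounds \eqref{eq:est} give $\E_k\norm{\omega_k}^2\le\Lambda^2C^2$ and
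\[
\E_k\big[\ip{p_k}{\omega_k}+(\lambda_k-\ell)\eta_c^k\big]\ge\ip{p_k}{\omega_k^*}+(\lambda_k-\ell)J_c(\theta_k)-\frac{\Lambda G_1^2}{\mu}\sqrt{\eapp}-\frac{\Lambda(G_1+1)C}{\sqrt K}.
\]
Apply $\E_k$ to \eqref{eq:drift}, and insert these bounds, $\E_k[(\eta_c^k)^2]\le C^2$ and \eqref{eq:pd}. The terms $\lambda_kJ_c(\theta_k)$ cancel, which leaves
\[
\E_k[\Phi_k-\Phi_{k+1}]\ge J_r^{\pi^*}-J_r(\theta_k)-\ell J_c(\theta_k)-\mathcal E_0 .
\]
Taking expectations and averaging over $k$ gives $\Gap+\ell\,\Viol\le\mathcal E_0+\Phi_0/K\le\mathcal E$. \qed

\section{Proof of Theorem \ref{thm:epoch}}\label{app:epoch}

\emph{Critic.} Recursion \eqref{eq:critic} is that of Lemma~\ref{lem:loop} with $M=2\mathbf A_g/\lambda_\phi$ and $q=2\mathbf b_g/\lambda_\phi$. The hypotheses hold with $R=R_\xi$, by \eqref{eq:coercive} and the bounds $\norm{\mathbf A_g(z)}\le c_\gamma+3$ and $\norm{\mathbf b_g(z)}\le c_\gamma+1$. Writing $\bar\xi=(\bar\eta,\bar\zeta)=\E_k\xi_g^k$, we obtain
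\begin{equation}\label{eq:criticbound}
\Lnorm{\xi_g^k}\le2R_\xi,\qquad \norm{\bar\xi-\xi_g^*(\theta)}\le2R_\xi/\sqrt K .
\end{equation}
The first coordinate gives the first line of \eqref{eq:est}.

\emph{Actor.} Recursion \eqref{eq:actor} is that of Lemma~\ref{lem:loop} with $M=2\psi\psi^\top/\mu$ and $q=2\Delta_g(\xi_g^k;z)\psi/\mu$. Hypothesis (i) follows from Assumptions~\ref{as:score} and~\ref{as:fisher}. Hypothesis (ii) holds with $R=R_\omega$, by \eqref{eq:criticbound} and $|\Delta_g(\xi;z)|\le1+3\norm\xi$. The target is $x^*=w(\xi_g^k)$, where
\[
w(\xi)=F(\theta)^{-1}\E_\theta[\Delta_g(\xi;z)\psi].
\]
The map $w$ is affine, so $\E_kx^*=w(\bar\xi)$. The lemma therefore gives
\begin{equation}\label{eq:actorbound}
\Lnorm{\omega_g^k}\le2R_\omega,\qquad \norm{\E_k\omega_g^k-w(\bar\xi)}\le2R_\omega/\sqrt K .
\end{equation}
It remains to compare $w(\bar\xi)$ with $\omega^*_{g,\theta}$. Since $\E_\theta[\psi\mid s]=\nabla_\theta\sum_a\pi_\theta(a|s)=0$, the terms of $\Delta_g$ and of \eqref{eq:adv} that depend only on $s$ contribute nothing. Thus
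\[
w(\bar\xi)-\omega^*_{g,\theta}=F(\theta)^{-1}\E_\theta\big[\big(\bar\zeta^\top\phi_g(s')-V_g^\theta(s')\big)\psi\big].
\]
Here $s'$ has law $d^{\pi_\theta}$. By Assumption~\ref{as:app} and \eqref{eq:criticbound}, the norm of this vector is at most
\[
\frac{G_1}{\mu}\Big(\sqrt{\eapp}+\norm{\bar\zeta-\zeta_g^*(\theta)}\Big)\le\frac{G_1}{\mu}\sqrt{\eapp}+\frac{R_\omega}{\sqrt K}.
\]
Together with \eqref{eq:actorbound}, this gives the second line of \eqref{eq:est}. \qed

\section{Proof of the Main Theorem (Theorem \ref{thm:main})}

\subsection{Rate of Convergence of the Objective}

By Theorem~\ref{thm:epoch}, Lemma~\ref{lem:outer} applies. Taking $\ell=0$ gives $\Gap\le\mathcal E$.

\subsection{Rate of Constraint Violation}\label{app:viol}

Let $v=\Viol$. We may assume that $v>0$. Consider the probability distribution
\[
\nu=\frac{\delta}{\delta+v}\cdot\frac1K\sum_{k=0}^{K-1}\E[\nu^{\pi_{\theta_k}}]+\frac{v}{\delta+v}\,\nu^{\pi_{\bar\theta}} .
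\]
Every occupancy measure satisfies the linear equations $\sum_{a'}\nu(s',a')=\sum_{s,a}\nu(s,a)P(s'|s,a)$ and has a positive state marginal, so the same is true of this mixture. These equations say that the marginal is stationary for the policy $\pi(a|s)\propto\nu(s,a)$. Hence $\nu=\nu^\pi$ by Assumption~\ref{as:erg}.

By Assumption~\ref{as:slater}, $J_c^\pi\ge(-\delta v+v\delta)/(\delta+v)=0$, so $\pi$ is feasible for \eqref{eq:problem}. Optimality of $\pi^*$ and $r\ge0$ give
\[
J_r^{\pi^*}\ge J_r^\pi\ge\frac{\delta}{\delta+v}\big(J_r^{\pi^*}-\Gap\big).
\]
Rearranging, $\Gap\ge-vJ_r^{\pi^*}/\delta\ge-v/\delta$. Lemma~\ref{lem:outer} with $\ell=2/\delta$ now gives $v/\delta\le\Gap+2v/\delta\le\mathcal E$.

\subsection{Choice of $\alpha$, $\beta$, $K$, and $H$}

Since $H\le T$, we have $K\ge T/(2H)$. For $\alpha=\beta=T^{-1/2}$, each of $\alpha$, $\beta$, $K^{-1/2}$, $1/(\alpha K)$ and $1/(\beta K)$ is therefore at most $2H/\sqrt T$, and \eqref{eq:E} yields \eqref{eq:main}. Parts (a) and (b) follow by substituting the stated values of $H$. \qed

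\end{document}
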